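# Short Descriptions of Fractional Arborescence Packings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractional packing can be written as a list in which each object is given by its difference from the previous one. For spanning trees, such lists can have near-linear size. We ask what happens for arborescences. In a capacitated digraph with $n$ vertices and $m$ arcs, we show that some maximum fractional packing can be listed with $\tilde O(m+n\min\{n,m^{2/3}\})$ arc changes, improving on the $O(mn)$ bound from explicit listing. We also show that $\Omega(n\sqrt m)$ changes can be necessary, even for a constant-factor approximation. The worst case is therefore $\tilde\Theta(n^2)$ for dense simple digraphs, and between $\Omega(n^{3/2})$ and $\tilde O(n^{5/3})$ for sparse ones. The upper bound extends to every convex combination of rainbow bases of a linear matroid, and a polynomial-time greedy rule attains it.

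## 1 Introduction

In an implicit packing problem, writing down the solution may be a bottleneck in itself. A packing of spanning trees in a capacitated graph with $n$ vertices and $m$ edges may need $\Omega(m)$ distinct trees, each with $n-1$ edges. Chekuri and Quanrud [3] nevertheless compute a $(1-\epsilon)$-approximate packing in $\tilde O(m/\epsilon^2)$ time, where $\tilde O$ hides polylogarithmic factors. Their algorithm keeps one tree in a dynamic data structure, and the log of its edge swaps describes the packing. They name arborescences as a further candidate for these ideas. This raises a question that precedes any data structure: *does a good packing of arborescences have a short log?*

We represent a *packing* by a sequence $(B_1,\lambda_1),\dots,(B_N,\lambda_N)$ of sets with non-negative weights, such that $\sum_i\lambda_i\mathbb 1_{B_i}$ respects the capacities. Its *value* is $\sum_i\lambda_i$. Its *recourse* is
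$$\sum_{i=1}^N |B_i\setminus B_{i-1}|,\qquad\text{where } B_0=\emptyset .$$
It is a *decomposition* of $x$ if $\sum_i\lambda_i\mathbb 1_{B_i}=x$.

For spanning trees, even optimum packings have recourse at most $2m$. This follows from a theorem of van den Heuvel and Thomassé [11], which arranges the trees around a circle so that each edge is used during a single interval.

**Packing arborescences.** Let $G$ be a digraph with $n\ge3$ vertices, $m$ arcs, positive rational capacities, and a root that reaches every vertex. All arborescences are spanning and directed away from this root. Gabow and Manu [7] compute a maximum packing with $O(m)$ distinct arborescences, which has recourse $O(mn)$. We know of no better previous bound.

THEOREM 1.1. *There is a deterministic polynomial-time algorithm that finds a maximum fractional packing of arborescences whose recourse is both $O((m+n^2)\log n)$ and $O((m+nm^{2/3})\log^2m)$.*

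This replaces $n^3$ by $n^2\log n$ in dense simple digraphs, and $n^2$ by $n^{5/3}\log^2n$ in sparse ones. In contrast to spanning trees, near-linear recourse is impossible in general.

THEOREM 1.2. *For all integers $1\le L\le q$, there is a capacitated simple digraph with $n=2qL+2$ vertices and $m=q^2+4qL$ arcs with the following property. For every $\alpha\in(0,1]$, every packing of arborescences with at least $\alpha$ times the optimum value has recourse $\Omega(\alpha^3n\sqrt m)$.*

As $L$ varies, $m$ ranges from $\Theta(n)$ to $\Theta(n^2)$. Theorem 1.1 is thus optimal up to a logarithmic factor for dense digraphs. In sparse digraphs, Theorem 1.2 rules out near-linear time for any constant-factor approximation that edits its current arborescence one arc at a time.

**Rainbow bases.** Let $\mathcal M$ be a matroid of rank $r\ge2$ on a set $E$ of $m$ elements. Let $\chi:E\to V$ color the elements with $|V|=r$ colors. A base is *rainbow* if it has one element of each color. Arborescences are the rainbow bases of a graphic matroid, when each arc is colored by its head and the arcs into the root are dropped. Rainbow spanning trees are another example. Theorem 1.1 is a special case of the following.

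THEOREM 1.3. *Suppose $\mathcal M$ is linear over some field. Every convex combination $x$ of rainbow bases has a decomposition into rainbow bases whose recourse is both $O((m+r^2)\log r)$ and $O((m+rm^{2/3})\log^2m)$. For rational $x$, it can be found in deterministic polynomial time with an independence oracle.*

COROLLARY 1.1. *If two matroids on $m\ge2$ elements are linear over the same field, then every convex combination of their common bases has a decomposition into common bases with recourse $O(m^{5/3}\log^2m)$.*

**Overview of techniques.** The algorithm is the standard constructive proof of Carathéodory's theorem [9], run lazily. It subtracts the current base until a new constraint becomes tight, and then moves to the nearest base that satisfies this constraint with equality. The constraint may be a rank inequality, so one step can invalidate many elements of the base at once.

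The analysis has two ingredients. We sample a small set of colors, called *hubs*, and allow each hub to be used zero, one or two times. First, we show that a long move probably destroys some usage pattern of the hubs. This holds in every matroid. Second, we show that in a linear matroid, patterns on $h$ hubs are destroyed in at most $h^2$ steps. There may be exponentially many patterns, but each such step lowers the dimension of an irreducible subvariety of a Grassmannian.

**Other related work.** Fleischmann, Saranurak, Wang and Zhou [5] recently packed arborescences in almost-linear time in unit-capacity digraphs. There the arborescences are disjoint, so an explicit list is already short. Reconfiguration results [13] connect two given solutions by small changes, but do not prescribe the average of the solutions visited. Bernstein, Holm and Rotenberg [1] bound the total length of shortest augmenting paths for online bipartite matching, and Buchbinder et al. [2] extend such bounds to matroids. Both concern the arrival of new demands.

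We borrow several ideas. Sampling hubs to hit long paths goes back to Ullman and Yannakakis [16]. Lemma 5.1 is in the spirit of Karger's matroid sampling [12] and the expansion argument of [1]. Kratsch and Wahlström [14] use linear representations to summarize a graph on a few terminals. The view of faces of a matroid polytope as limits under scaling is due to Gelfand, Goresky, MacPherson and Serganova [8].

**Extensions and related problems.** We do not close the gap between $n\sqrt m$ and $nm^{2/3}$. The loss comes from steps at which the current base is far from satisfying the new constraint with equality. Our upper bounds concern fractional packings and linear matroids. They bound the size of the output and do not improve any running time. Whether they hold for all matroids is open.

## 2 Peeling framework

We use standard facts about matroid polytopes [4, 15]. The base polytope is
$$P(\mathcal M)=\{y\ge0:\ y(E)=r,\ y(S)\le\operatorname{rank}(S)\text{ for all }S\subseteq E\}.$$
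By Edmonds' intersection theorem, the convex hull of the rainbow bases consists of the points of $P(\mathcal M)$ that sum to $1$ on each color.

For a set $S$, the *slack* of a base $B$ is
$$\delta_S(B)=\operatorname{rank}(S)-|B\cap S|\ge0.$$
*Splitting* $\mathcal M$ along $S$ gives the matroid $\mathcal M|S\oplus\mathcal M/S$. Its bases are the bases of $\mathcal M$ with slack zero. Its base polytope is the face of $P(\mathcal M)$ on which $y(S)=\operatorname{rank}(S)$. Logarithms are to base 2.

```
lazy-peel(M, x)
  y ← x,  s ← 1,  B ← any rainbow base of M
  loop
    λ ← max{ λ ∈ [0,s] : y − λ1_B ∈ (s − λ)P(M) }
    output (B, λ),  y ← y − λ1_B,  s ← s − λ
    if s = 0 then return
    if y_e = 0 for some non-loop e            // deletion step
      S ← C − e, where C is the component of M containing e
    else                                      // rank step
      S ← a subset of one component C of M such that
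          y(S) = s·rank(S) and δ_S(B) > 0
    M ← M|S ⊕ M/S
    B ← a rainbow base B' of M minimizing |B' \ B|
  end loop
```

Let $\mathcal M_i$ and $B_i$ be the matroid and the base after step $i$, starting from $\mathcal M_0$ and an initial base $B_0$. Let $S_i$ be the set chosen in step $i$. Write
$$\Delta_i=|B_i\setminus B_{i-1}|,\qquad d_i=\delta_{S_i}(B_{i-1}),$$
with the slack measured in $\mathcal M_{i-1}$. The recourse is $r+\sum_i\Delta_i$. Note that $\Delta_i\le r$, and that $\Delta_i=0$ if $d_i=0$.

LEMMA 2.1. *The algorithm outputs a decomposition of $x$ after fewer than $m$ steps. There are fewer than $r$ rank steps, every deletion step has $d_i\le1$, and $\sum_id_i\le m\log m$.*

*Proof.* The algorithm maintains that $y\in sP(\mathcal M)$ and that $y$ sums to $s$ on each color. In a deletion step, $e$ is not a coloop because $y_e\ne s$. Hence $y(S)=y(C)=s\operatorname{rank}(S)$. In a rank step, the maximality of $\lambda$ gives an inequality that is tight at $y/s$ and strict at $B$. It is a rank inequality, since $y$ is positive on $B$. The intersection of its set with some component has the same two properties, so $S$ exists. In both cases the split preserves the invariant, and so the new matroid has a rainbow base.

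The set $S$ is a nonempty proper subset of $C$, so every step increases the number of components. In a rank step, $y$ is positive on $C$, so both $S$ and $C\setminus S$ have positive rank after the split. The number of components of positive rank therefore increases in a rank step. It never decreases in a deletion step. This bounds the numbers of steps.

Finally, $|B\cap C|=\operatorname{rank}(C)\ge\operatorname{rank}(S)$ gives $d_i\le|C\setminus S|$, and clearly $d_i\le|S|$. Charge $d_i$ to the elements of the smaller side. Each charge to an element at least halves its component. ∎

Each step needs one line search in a base polytope and one weighted matroid intersection, both solvable in polynomial time [9, 15]. Each $\lambda$ solves a linear equation with an integer coefficient of size at most $r$, so all numbers have polynomial length.

The main technical result is that few steps are long relative to their slack. We prove it in Section 4.

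THEOREM 2.1. *Suppose $\mathcal M_0$ is linear. Let $\ell\ge1+\log(16r)$ be an integer, and let $\epsilon=\log(16r)/(\ell-1)$. Then at most $32\epsilon^2r^2$ steps have $\Delta_i>4\ell d_i$.*

## 3 Packing rainbow bases and arborescences

**Upper bounds.** We first derive Theorem 1.3. Sort the steps with $d_i\ge1$ by decreasing ratio $\Delta_i/d_i$. Apply Theorem 2.1 with
$$\ell=1+\big\lceil\log(16r)\max\{1,6r/\sqrt j\}\big\rceil .$$
Fewer than $j$ steps have ratio above $4\ell$. Hence the $j$th ratio is
$$O\big((1+r/\sqrt j)\log r\big).\tag{3.1}$$

For the first bound, sum (3.1) over $j\le m$. The deletion steps contribute $O((m+r\sqrt m)\log r)$ to the recourse, and the rank steps contribute at most $r^2$. Since $2r\sqrt m\le m+r^2$, the total is $O((m+r^2)\log r)$.

For the second bound, the first $\lceil m^{2/3}\rceil$ steps in the sorted order contribute at most $r$ each. The others have ratio $O((1+rm^{-1/3})\log r)$ and total slack at most $m\log m$. The total is $O((m+rm^{2/3})\log^2m)$. This proves Theorem 1.3.

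For Theorem 1.1, compute any maximum fractional packing [7], of value $k$. Let $x$ be its load vector divided by $k$. Decompose $x$ by Theorem 1.3 and multiply the weights by $k$.

For Corollary 1.1, take the direct sum of the first matroid and the dual of the second, on two copies of $E$. Give the two copies of each element their own color. This matroid is linear, with rank $m$ and $2m$ elements. Its rainbow bases are the pairs $(B,E\setminus B)$ in which $B$ is a common base. Apply Theorem 1.3 to $(x,\mathbb 1-x)$.

**The lower bound.** We now prove Theorem 1.2. The digraph has a root $s$, a vertex $t$, and the following arcs.

1. For $i\le q$, a path of $L$ arcs from $s$ to a vertex $a_i$. For $j\le q$, a path of $L$ arcs from a vertex $b_j$ to $t$. These $2q$ paths are the *legs*. They share only $s$ and $t$, and their arcs have capacity $q$.
2. For all $i$ and $j$, an arc $(a_i,b_j)$ of capacity $1$.
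3. An arc of capacity $q^2$ from $t$ to every vertex other than $s$ and $t$.

Every arborescence contains an $s$–$t$ path, which consists of two legs and the unit arc between them. Conversely, each of these $q^2$ paths extends to an arborescence by arcs out of $t$. Giving these arborescences weight $1$ shows that the optimum value is $q^2$.

Consider a packing of value at least $\alpha q^2$. Cut it greedily into *phases*. A phase is a maximal run of consecutive arborescences with fewer than $L$ insertions in total after its first member.

Fix a phase, and let $B$ be its member with the fewest leg arcs, say $f$. Any other arc that appears in the phase is removed before $B$ or inserted after $B$. Each transition removes as many arcs as it inserts, so there are fewer than $L$ such arcs. Thus at most $f/L+1$ legs are used in full during the phase. The unit arcs between these legs limit the weight of the phase to $(f/L+1)^2/4$.

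The leg arcs have total capacity $2q^2L$. Hence the phases with $f>4L/\alpha$ have total weight at most $\alpha q^2/2$. Every other phase has weight at most $25/(4\alpha^2)$, so there are at least $2\alpha^3q^2/25$ phases.

Each phase except the last, together with the transition that leaves it, accounts for at least $L$ insertions. So does the first arborescence. The recourse is therefore at least $2\alpha^3q^2L/25$. Since $n\le4qL$ and $m\le5q^2$, this is $\Omega(\alpha^3n\sqrt m)$. ∎

The bound also applies if each arborescence may be described by its difference from *any* earlier one. Such a description is a tree, and traversing it gives a sequence at most twice as costly.

## 4 Hubs and patterns

The *degree vector* of a base counts its elements of each color. Fix a set $U\subseteq V$ of *hubs*. A *$U$-pattern* of a matroid is a degree vector of one of its bases that equals $1$ outside $U$ and is at most $2$ on $U$. Splitting can destroy patterns but cannot create them.

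LEMMA 4.1. *If $\mathcal M_0$ is linear and $|U|=h$, then at most $h^2$ steps destroy a $U$-pattern.*

*Proof.* Work over an algebraically closed field $K$. Let $A$ be an $r\times m$ matrix with columns $a_e$ that represents the current matroid. For $z,z'\in K^E$, form the $r\times(r+h)$ matrix with columns
$$g_v=\sum_{\chi(e)=v}z_ea_e\quad(v\in V),\qquad g'_u=\sum_{\chi(e)=u}z'_ea_e\quad(u\in U).$$
Place the $r-h$ non-hub columns first. Let $\Phi_A(z,z')$ be the vector of maximal minors that use all of them, and let $W(A)$ be the Zariski closure of the image of $\Phi_A$. It is irreducible, being the closure of a polynomial image of an affine space. It is also closed under scaling. We need three facts.

*(a) $W(A)$ determines the patterns.* Let $p\in\{0,1,2\}^V$ have sum $r$ and equal $1$ outside $U$. Consider the minor that uses $g_v$ when $p_v\ge1$, and also $g'_v$ when $p_v=2$. Expand it multilinearly. Different choices of elements give different monomials, and the coefficient of a monomial is nonzero exactly when its elements form a base. So $p$ is a pattern if and only if this coordinate does not vanish identically on $W(A)$.

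*(b) $1\le\dim W(A)\le h^2+1$.* If the non-hub columns are dependent, then $\Phi_A(z,z')=0$. Otherwise, row operations clear the last $h$ rows of those columns. Then $\Phi_A(z,z')$ is a scalar times the vector of maximal minors of an $h\times2h$ matrix. Hence $W(A)$ lies in the cone over the Grassmannian $\mathrm{Gr}(h,2h)$, which has dimension $h^2+1$ [10]. The lower bound holds because a rainbow base exists.

*(c) A split has a representation $A'$ with $W(A')\subseteq W(A)$.* Row operations scale $\Phi_A$, and column scalings can be absorbed into $z$ and $z'$. Neither changes $W(A)$. List the columns of $S$ first. After row operations we may assume $A=A(1)$, where
$$A(\xi)=\begin{pmatrix}A_1&\xi A_2\\0&A_3\end{pmatrix}$$
and $A_1$ has $\operatorname{rank}(S)$ rows. For $\xi\ne0$, we obtain $A(\xi)$ from $A$ by scaling the right columns by $\xi$ and the bottom rows by $1/\xi$. So $\Phi_{A(\xi)}(z,z')\in W(A)$ for all $\xi\ne0$. Since $W(A)$ is closed, this also holds at $\xi=0$. The matrix $A'=A(0)$ represents $\mathcal M|S\oplus\mathcal M/S$.

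The steps thus give a descending chain of irreducible varieties. By (a), the inclusion is proper whenever a pattern is destroyed. A proper inclusion of irreducible varieties lowers the dimension, and (b) completes the proof. ∎

The next lemma connects patterns to distances. It does not use linearity, and we defer its proof to Section 5.

LEMMA 4.2. *Let $\ell$ and $\epsilon$ be as in Theorem 2.1, and let $\rho=4\ell$. Let $B$ be a rainbow base of a matroid $\mathcal M$ of rank $r$, and let $S\subseteq E$. Suppose that $\delta_S(B)>0$, and that $B$ minimizes $|B'\setminus B|+\rho\,\delta_S(B')$ over all rainbow bases $B'$. Let $U$ contain each color independently with probability $\epsilon$. Then, with probability at least $3/4$, splitting $\mathcal M$ along $S$ destroys a $U$-pattern.*

*Proof of Theorem 2.1.* Suppose $\Delta_i>\rho d_i$. Among the rainbow bases of $\mathcal M_{i-1}$, let $B$ minimize $|B\setminus B_{i-1}|+\rho\,\delta_{S_i}(B)$. The minimum is at most $\rho d_i$, whereas every rainbow base with slack zero has value at least $\Delta_i$. So $\delta_{S_i}(B)>0$. The inequality
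$$|B'\setminus B|\ge|B'\setminus B_{i-1}|-|B\setminus B_{i-1}|$$
shows that $B$ satisfies the hypothesis of Lemma 4.2.

By Markov's inequality, $|U|\le4\epsilon r$ with probability at least $3/4$. So with probability at least $1/2$, the set $U$ is this small and step $i$ destroys a $U$-pattern. By averaging, a single set $U$ of size at most $4\epsilon r$ works for at least half of the steps in question. Lemma 4.1 bounds their number by $2(4\epsilon r)^2$. ∎

## 5 Long moves destroy patterns

The proof of Lemma 4.2 arranges the colors in layers, so that exchanges advance by at most one layer at a time. We then push a maximum flow of exchanges from hubs in the early layers to hubs in the late layers. The saturated cut certifies that the resulting pattern needs positive slack.

The first lemma shows that random hubs are as effective as an unlimited supply in the first layer. We write $Y_{<i}$ for $Y_1\cup\dots\cup Y_{i-1}$, and similarly for other ranges.

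LEMMA 5.1. *Let $Y_1,\dots,Y_\ell$ be disjoint subsets of a finite set $Y$. Let $\gamma:2^Y\to\mathbb Z_{\ge0}\cup\{\infty\}$ be submodular, with $\gamma(Y_{\le\ell})\le r$. Suppose that for every $X\subseteq Y$ and $2\le i\le\ell$, some $X'\supseteq X\cup Y_{<i}$ satisfies*
$$\gamma(X')\le\gamma(X)+|Y_i\setminus X|.$$
*Let $A$ contain each element of $Y_2\cup\dots\cup Y_\ell$ independently with probability $\epsilon$. Then, except with probability at most $r(1+\epsilon)^{1-\ell}$, some minimizer of $\gamma(X)+|A\setminus X|$ contains $Y_1$.*

*Proof.* For $D,Z\subseteq Y_{\le\ell}$, let
$$\varphi(D,Z)=\min\{\gamma(X)+|D\setminus X|:X\supseteq Z\}.$$
This is an integer in $[0,r]$ and is monotone in both arguments. It is submodular in the pair $(D,Z)$, since it is a partial minimum of a submodular function on the lattice of triples $(X,D,Z)$ with $Z\subseteq X$.

Let $A_i=A\cap Y_{>i}$ and
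$$\Psi_i=\varphi(A_i,Y_{\le i})-\varphi(A_i,\emptyset).$$
Then $\Psi_\ell\le r$. We must bound the probability that $\Psi_1\ne0$.

Fix $i\ge2$, condition on $A_i$, and put $\sigma=\varphi(A_i,Y_{<i})-\varphi(A_i,\emptyset)$. The hypothesis on $\gamma$ gives $\varphi(A_i\cup Y_i,\emptyset)\ge\varphi(A_i,Y_{<i})$. By submodularity, sampling $Y_i$ at rate $\epsilon$ gains in expectation at least an $\epsilon$-fraction of what all of $Y_i$ gains. Hence
$$\mathbb E\,\varphi(A_{i-1},\emptyset)\ge\varphi(A_i,\emptyset)+\epsilon\sigma.$$
Also $\varphi(A_{i-1},Y_{<i})\le\varphi(A_i,Y_{\le i})$, because a set containing $Y_i$ pays nothing for $A\cap Y_i$. Together these give $\mathbb E\,\Psi_{i-1}\le\Psi_i-\epsilon\sigma$.

Submodularity also gives $\Psi_{i-1}\le\sigma$. Therefore $(1+\epsilon)\,\mathbb E\,\Psi_{i-1}\le\Psi_i$. Iterating yields $\mathbb E\,\Psi_1\le r(1+\epsilon)^{1-\ell}$, and $\Psi_1$ is a non-negative integer. ∎

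We now prove Lemma 4.2. Let $\tau(e)=1$ for $e\notin S$ and $\tau(e)=0$ for $e\in S$. On bases, $\tau$ and $\delta_S$ differ by a constant.

**Potentials.** The base $B$ is a minimum-weight rainbow base for the integer weights $\omega=\rho\tau+\mathbb 1_{E\setminus B}$. Frank's weight-splitting theorem [6] gives integer vectors with $\omega=\omega_1+\omega_2$, such that $B$ is a minimum $\omega_1$-weight base of $\mathcal M$ and contains a minimum $\omega_2$-weight element of each color.

Let $-\pi(v)$ be the minimum of $\omega_2$ on color $v$. Then $\omega+\pi\circ\chi\ge\omega_1$, with equality on $B$. So $B$ is a minimum-weight base of $\mathcal M$ for $\omega+\pi\circ\chi$. Define
$$w(e)=\rho\,\tau(e)+\pi(\chi(e)),\qquad F_t=\operatorname{span}\{b\in B:w(b)\le t\}.$$
An element $e\notin B$ has weight $w(e)+1$ and is spanned by the elements of $B$ of no larger weight. Hence
$$w(e)\le t-1\quad\Longrightarrow\quad e\in F_t.\tag{5.1}$$

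**Windows.** Fix an offset $\theta\in\{0,2\ell\}$, and let $t_j=\theta+j\rho$ for $j\in\mathbb Z$. Define
$$E_j=\{e\in F_{t_j+2\ell}:t_j<w(e)\le t_j+2\ell\}.$$
Let $\mathcal M_j^\circ$ be obtained by contracting $\{b\in B:w(b)\le t_j\}$ and restricting to $E_j$. It has $B\cap E_j$ as a base. Let $\mathcal M^\circ=\bigoplus_j\mathcal M^\circ_j$, with ground set $E^\circ$.

For any base $B^*$ of $\mathcal M^\circ$, the set
$$\hat B=(B\setminus E^\circ)\cup B^*$$
is a base of $\mathcal M$. Moreover, its elements with $w\le t_j$ span $F_{t_j}$. This follows by induction on $j$, since each replacement preserves the span of the elements with $w\le t_j+2\ell$.

For $1\le i\le2\ell$, let *layer* $Y_i$ consist of the colors $v$ with $\pi(v)\equiv\theta+i\pmod\rho$. Let $Y=Y_{\le2\ell}$. An element of $E_j$ with color in $Y_i$ has $w=t_j+i$. The set $B\cap E^\circ$ has exactly one element of each color in $Y$.

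For $X\subseteq Y$, let $E^\circ(X)$ be the elements of $E^\circ$ with colors in $X$, and put
$$g(X)=\operatorname{rank}_{\mathcal M^\circ}(E^\circ(X))-|X|.$$
This function is submodular and takes values in $[0,r]$. By (5.1), $B\cap E^\circ(Y_{\le i})$ spans $E^\circ(Y_{<i})$ in $\mathcal M^\circ$. This implies
$$g(X\cup Y_{<i})\le g(X)+|Y_i\setminus X|,\tag{5.2}$$
$$g(X\cap Y_{<i})\le g(X)+|Y_i\cap X|.\tag{5.3}$$
For (5.2), adding the elements of $B\cap E^\circ$ with colors in $Y_{\le i}\setminus X$ to $E^\circ(X)$ spans $E^\circ(X\cup Y_{<i})$. For (5.3), the elements of $B\cap E^\circ$ with colors in $X\cap Y_{>i}$ stay independent after contracting $E^\circ(X\cap Y_{<i})$.

**Locating a minimum cut.** Define the *sources* and *sinks* by
$$U_1=U\cap(Y_2\cup\dots\cup Y_\ell),\qquad U_2=U\cap(Y_{\ell+1}\cup\dots\cup Y_{2\ell-1}).$$
The *capacity* of $X\subseteq Y$ is
$$\kappa(X)=g(X)+|U_1\setminus X|+|U_2\cap X|.$$
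Call the offset *good* if some minimizer $X^*$ of $\kappa$ contains $Y_1$ and avoids $Y_{2\ell}$. We apply Lemma 5.1 twice.

First condition on $U_2$, and take $\gamma(X)=g(X)+|U_2\cap X|$ and $A=U_1$. The hypothesis holds by (5.2), and $\gamma(Y_{\le\ell})=g(Y_{\le\ell})\le r$. Except with the probability in the lemma, requiring $Y_1\subseteq X$ does not raise the minimum of $\kappa$.

Next condition on $U_1$, pass to complements, and use the layers $Y_{2\ell},\dots,Y_{\ell+1}$ in this order. Take $A=U_2$ and
$$\gamma(Y\setminus X)=\begin{cases}g(X)+|U_1\setminus X|&\text{if }Y_1\subseteq X,\\ \infty&\text{otherwise.}\end{cases}$$
The hypothesis holds by (5.3), and $\gamma(Y_{>\ell})=g(Y_{\le\ell})\le r$. With the same failure probability, additionally requiring $X\cap Y_{2\ell}=\emptyset$ does not raise the minimum.

Since $\epsilon\le1$, we have $(1+\epsilon)^{\ell-1}\ge2^{\epsilon(\ell-1)}=16r$. Each application therefore fails with probability at most $1/16$. With probability at least $3/4$, both offsets are good.

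**Saturating the cut.** Fix a good offset and its set $X^*$. Consider the bases of $\mathcal M^\circ$ whose degree vector $p$ is $1$ or $2$ on sources, $0$ or $1$ on sinks, and $1$ on the rest of $Y$. The base $B\cap E^\circ$ is one of them. Choose such a base $B^*$ that maximizes the number $\nu$ of sources of degree $2$. For every $X\subseteq Y$,
$$g(X)\ \ge\ p(X)-|X|\ \ge\ \nu-|U_1\setminus X|-|U_2\cap X|.\tag{5.4}$$
Call $X$ *tight* if the first inequality is an equality. Tight sets are closed under union and intersection.

The degree vectors of the bases of $\mathcal M^\circ$ are exactly the integer vectors with $p(X)\le g(X)+|X|$ for all $X$ and $p(Y)=|Y|$ [4, 15]. Let $u$ be a source and $v$ a sink, both of degree $1$. By the choice of $B^*$, the vector $p+\mathbb 1_u-\mathbb 1_v$ is not a degree vector. So some tight set contains $u$ but not $v$.

Taking intersections and unions gives a tight set that contains every source of degree $1$ and no sink of degree $1$. Both inequalities of (5.4) are equalities for this set, so its capacity is $\nu$. Hence $\kappa(X^*)\le\nu$, and (5.4) forces $X^*$ to be tight. In other words, $B^*\cap E^\circ(X^*)$ spans $E^\circ(X^*)$ in $\mathcal M^\circ$.

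LEMMA 5.2. *The base $\hat B=(B\setminus E^\circ)\cup B^*$ has minimum slack among all bases of $\mathcal M$ with its degree vector.*

*Proof.* Consider the increasing sequence of sets
$$\Lambda_j=\{e:w(e)\le t_j\}\cup\{e:t_j<w(e)\le t_j+2\ell,\ \chi(e)\in X^*\}.$$
We claim that $\hat B\cap\Lambda_j$ spans $\Lambda_j$.

Since $X^*$ avoids $Y_{2\ell}$, (5.1) shows that the second part of $\Lambda_j$ equals $E_j\cap E^\circ(X^*)$. The set $\hat B\cap\Lambda_j$ spans $F_{t_j}$, so by tightness it also spans this second part. Since $X^*$ contains $Y_1$, the second part includes every $b\in B$ with $w(b)=t_j+1$. Thus $\hat B\cap\Lambda_j$ spans $F_{t_j+1}$, which contains the first part by (5.1). This proves the claim.

It follows that $\hat B$ is a minimum-weight base when each element $e$ is weighted by the least $j$ with $e\in\Lambda_j$. Because $w(e)=\rho\tau(e)+\pi(\chi(e))$ and $t_{j+1}=t_j+\rho$, this weight equals $\tau(e)$ plus a function of the color $\chi(e)$. The color terms have the same sum on all bases with a given degree vector. Among these bases, $\hat B$ therefore minimizes $\tau$, and hence the slack. ∎

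**Putting the two offsets together.** Suppose both offsets are good, and let $\hat B$ and $\hat B'$ be the resulting bases. They modify $B$ in disjoint ranges of $w$, and each replacement preserves the span at the end of its range. Making both sets of replacements therefore gives another base of $\mathcal M$. Slack is an affine function of the base, so
$$\delta_S(\hat B)+\delta_S(\hat B')-\delta_S(B)\ge0.$$
Since $\delta_S(B)>0$, one of $\hat B$ and $\hat B'$ has positive slack. Its degree vector is a $U$-pattern of $\mathcal M$. By Lemma 5.2, no base with slack zero has this degree vector, so the split destroys the pattern. This completes the proof of Lemma 4.2. ∎
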